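# Merging Latent States and Latent Actions of a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft aggregation replaces the state, or the action, of a Markov decision process (MDP) by a random label without changing the law of the next state. This paper asks whether a state aggregation with $r$ labels and an action aggregation with $l\ge r$ labels can be merged into one latent-state-action model. Exact merging can be impossible, already for $r=l=3$. We show that its worst-case cost in latent states equals, within a factor $r$, the extension complexity of the convex hull of the state encoder. Approximate merging is always possible and is much cheaper than discretization. At constant accuracy in kernel distance, the optimal worst-case trade-off between $R$ latent states and $L$ latent actions is $\log R\cdot\log L\asymp r$, up to logarithmic factors. Under a fixed behavior policy, the optimal $\log(RL)$ is of order $\min\{\sqrt r,1+I\}$, again up to logarithmic factors, where $I$ is the mutual information between state and action.

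## 1 Introduction

An MDP with large state and action spaces is easier to handle if the two spaces can be compressed separately. Ni, Duan, Dahleh, Wang and Zhang (2023) do this through the Tucker decomposition of the transition kernel. Their two basic examples are the block MDP, in which states and actions fall into hard clusters, and the latent-state-action MDP, in which the state and the action each emit a random label and the two labels drive the transition.

Separate compression is useful because the results can be combined. If the state mode has rank $r$ and the action mode has rank $l$, a single core tensor serves both. If there are $r$ clusters of equivalent states and $l$ clusters of equivalent actions, there is a block MDP with $r\times l$ blocks.

We ask the same question about the latent model. *If $r$ latent states describe an MDP, and so do $l$ latent actions, how large must a model with both be?* The difficulty is that the decoder of the latent state reads the true action, while the decoder of the latent action reads the true state. A joint model can run neither.

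### 1.1 Our Approach

For exact models we use convex geometry. A finite set of latent actions always describes some infinitesimal actions that the MDP does not have. These can test every supporting hyperplane of the set of encoded states.

For approximate models we use one aggregation as a control variate for the other. The state is rounded to a coarse reference state, at which the action aggregation can be decoded. The rounding error is then corrected through the state aggregation. This error is spread over many labels, so independent random samples on the two sides overlap enough to estimate it.

**Contributions** of this paper include:

- A characterization of exact merging by extension complexity (Theorem 1), and an MDP of Tucker rank $(3,3,3)$ with three latent states, three latent actions and no finite joint model.
- A procedure that merges any two approximate aggregations at size $\exp\tilde O(\sqrt r)$, where discretization gives $\exp O(r)$ (Theorem 2). Its whole trade-off curve is optimal up to logarithmic factors (Theorem 3).
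- Upper and lower bounds, matching up to logarithmic factors, for discrete abstraction under a given behavior policy (Theorems 4 and 5).

### 1.2 Related Literature

Soft state aggregation goes back to Singh et al. (1995). Agarwal et al. (2020) showed that a latent variable for the pair $(s,a)$ can need far more values than the rank of the kernel. Ni et al. (2023), and recently Wu and Li (2026), learn separate state and action factors that are not required to be probabilities.

A latent-state-action model is a normalized nonnegative Tucker decomposition. The closest earlier observation is due to Alexandrov et al. (2019). They showed by an example that tensor products of cones, unlike those of subspaces, do not commute with intersection, so nonnegative factors found mode by mode need not fit together. Identifiability results assume that a joint decomposition exists (Saha et al., 2025). We show that the loss from working mode by mode can be infinite, and we identify what controls it.

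In communication complexity, a one-sided aggregation is a one-way protocol and a joint model is a simultaneous-message protocol with private coins. Kremer et al. (1999) compared the two under product distributions, and Jain and Zhang (2009) bounded one-way complexity through mutual information. The information bound in Theorem 4 adapts their ideas. Equality of $n$-bit strings has simultaneous complexity $\Theta(\sqrt n)$ (Ambainis, 1996; Newman and Szegedy, 1996; Babai and Kimmel, 1997). We borrow the birthday-paradox sampling from that literature, and Theorem 3 is an application of the Babai–Kimmel argument.

Bar-Yossef et al. (2002) separated one-way from simultaneous protocols even with shared coins; see also Jain and Klauck (2009). Their bound is $\Omega(\sqrt n)$ for one-way messages that take about $n^2$ values. Theorem 5 keeps their equality test but replaces the addressing function by a random table, in the spirit of Babai et al. (2003), and obtains $\Omega(n)$. To our knowledge, the general upper bound of Theorem 2, which shows that no example can be substantially worse, is new in both fields.

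### 1.3 Markov Decision Process

We study a transition kernel $p(\cdot|s,a)$ from $\mathcal S\times\mathcal A$ to a next-state space $\mathcal S'$. All spaces are standard Borel. In an MDP, $\mathcal S'=\mathcal S$.

Our lower bounds use a separate $\mathcal S'$ for convenience. Such a kernel becomes an MDP on $\mathcal S\times\mathcal S'$ if the first coordinate is redrawn from a fixed law $\xi$ at each step. A model of this MDP gives a model of $p$ with the same size and no larger error, by averaging out the unused coordinates.

Let $\phi$ map $\mathcal S'$ into the unit ball of a separable Hilbert space. Write $\mu(q)=\int\phi\,dq$ and $\mu(s,a)=\mu(p(\cdot|s,a))$. The kernel distance between two laws is $\|\mu(q)-\mu(q')\|$. It underlies the diffusion distance of Ni et al. (2023), and it is at most $2\|q-q'\|_{TV}$.

We write $\Delta_r$ for the probability simplex in $\mathbb R^r$. The letters $C,c$ denote absolute positive constants, and logarithms are natural.

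### 1.4 Tucker Rank and Extension Complexity

The third Tucker rank $m$ of $p$ is the dimension of $\mathcal E=\operatorname{span}\{p(\cdot|s,a)\}$.

The extension complexity $\operatorname{xc}(K)$ of a polytope $K$ is the least number of inequalities in a linear system whose solution set projects onto $K$. We put $\operatorname{xc}(K)=\infty$ if $K$ is compact and convex but not a polytope. For a polytope of dimension at least one, $\operatorname{xc}(K)$ equals the nonnegative rank of its vertex–facet slack matrix (Yannakakis, 1991; Fiorini et al., 2015).

## 2 A Latent-Variable View of the Transition Tensor

A *state model* with $r$ labels and an *action model* with $l$ labels are kernels of the form
$$p^S(\cdot|s,a)=\sum_{i=1}^r f_i(s)\,q_i(\cdot|a),\qquad p^A(\cdot|s,a)=\sum_{j=1}^l g_j(a)\,q'_j(\cdot|s).$$
The *encoders* $f,g$ take values in $\Delta_r,\Delta_l$, and $q_i,q'_j$ are probability kernels. If $p$ has both forms, its Tucker rank is at most $(r,l,rl)$.

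An *$(R,L)$-model* is a kernel
$$\hat p(\cdot|s,a)=\sum_{i=1}^R\sum_{j=1}^L F_i(s)\,G_j(a)\,q_{ij}$$
with encoders $F,G$ and probability measures $q_{ij}$. It is an *$(R,L,M)$-model* if all $q_{ij}$ are mixtures of $M$ fixed laws. This is the latent-state-action MDP of Ni et al. (2023, Appendix B).

**Example 1.** Let $\mathcal S=\mathcal A=\mathcal S'=[0,1]$. Let the next state $t$ have density
$$\tfrac12\,(s^2+a^2+t^2-2sat),$$
with the remaining mass placed at $t=1$. The Tucker rank is $(3,3,3)$.

Toss a coin of bias $s$ twice, with outcomes $c_1,c_2\in\{0,1\}$, and use the density $\frac12(c_1c_2+a^2+t^2-(c_1+c_2)at)$. It is nonnegative, has mass at most $2/3$, and has the correct mean. So the number of heads is a latent state with three values. By symmetry there is a latent action with three values.

Yet this MDP has no $(R,L)$-model with $R$ and $L$ both finite. Moreover, for each $N$, some restriction to finitely many states and actions has no $(N,N)$-model.

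The general picture is as follows. For an encoder $f:\mathcal S\to\Delta_r$, let $K_f$ be the closed convex hull of $f(\mathcal S)$. Consider all kernels, with any $\mathcal A$ and $\mathcal S'$, that are state models with encoder $f$ and are also action models with finitely many labels. Let $R^*(f)$ be the least $R$ such that each of them is an $(R,L)$-model for some finite $L$.

**Theorem 1 (Cost of exact merging).** *For every nonconstant encoder $f$,*
$$\operatorname{xc}(K_f)\le R^*(f)\le r\cdot\operatorname{xc}(K_f).$$
*The lower bound holds for a kernel with three latent actions. If $K_f$ is a polytope with $v$ vertices, then $v$ latent states also suffice, with the action encoder unchanged.*

Thus a state aggregation merges with every action aggregation if and only if $K_f$ is a polytope. This always holds for $r\le2$, so the label counts in Example 1 are the smallest possible.

When $\dim K_f=r-1$, we have $R^*(f)=r$ if and only if $K_f$ is a simplex. Up to closure and a change of coordinates, this is the separability condition of nonnegative factorization: each label has a pure state. At the other extreme, some $0/1$ polytopes in $\mathbb R^{r-1}$ have extension complexity $2^{\Omega(r)}$ (Rothvoß, 2013). Hence $R^*(f)$ can be exponential in $r$ on a finite state space.

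## 3 Approximate Merging of State and Action Aggregations

We now allow errors, both in the two given aggregations and in the result.

**Assumption 1.** *The kernel $p$ has third Tucker rank $m$. There are a state model $p^S$ with $r$ labels and an action model $p^A$ with $l$ labels, each within total variation $\delta\ge0$ of $p$ at every $(s,a)$.*

States and actions play symmetric roles, so we take $r\le l$. If $\delta=0$, then $m\le rl$ automatically.

### 3.1 Merging by a Control Variate

Fix an integer $k$. Group the states by the integer vector $(\lfloor kf_i(s)\rfloor)_{i\le r}$ and choose one state from each nonempty group. Let $\bar s$ be the representative of $s$. The vector $u=f(s)-f(\bar s)$ satisfies
$$\|u\|_1\le2,\qquad \|u\|_\infty\le1/k. \tag{1}$$
For $k\ll r$, the dynamics at $s$ and $\bar s$ may be entirely different. However,
$$p(\cdot|s,a)\approx\sum_j g_j(a)\,q'_j(\cdot|\bar s)+\sum_i u_i\,q_i(\cdot|a),$$
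and both sums can be estimated from short labels.

The latent action will contain samples from $q_i(\cdot|a)$, and these need short descriptions. Lemma 3, applied with $\gamma=\epsilon/4$, replaces each $q_i(\cdot|a)$ by a law $\tilde q_i(\cdot|a)$ on one common set $T$ of polynomially many landmarks.

**Algorithm 1: Sampling from the Merged Model**

1. **Input:** $(s,a)$, an accuracy $\epsilon$ and an integer $k$. Put $n=\lceil12/\epsilon^2\rceil$ and $b=\lceil72r/(k\epsilon^2)\rceil$.
2. **Latent state:** Record $\bar s$ and independent vectors $X_1,\dots,X_k$. Each equals $\operatorname{sign}(u_i)e_i$ with probability $|u_i|/2$, for $i\le r$, and is zero otherwise. Put $\hat u=\frac2k\sum_hX_h$.
3. **Latent action:** Record independent labels $j_1,\dots,j_n\sim g(a)$. Also record independent pairs $(i_h,t_h)$ for $h\le b$, with $i_h$ uniform on $[r]$ and $t_h\sim\tilde q_{i_h}(\cdot|a)$.
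4. From these two records alone, compute
$$Z=\frac1n\sum_{h=1}^n\mu\big(q'_{j_h}(\cdot|\bar s)\big)+\frac rb\sum_{h=1}^b\hat u_{i_h}\,\phi(t_h).$$
5. **Output:** A draw from a law on $T$ with mean embedding $\Pi Z$, where $\Pi$ is the projection onto $\operatorname{conv}\phi(T)$.

### 3.2 Theoretical Guarantee

**Theorem 2 (Merging bound).** *Let Assumption 1 hold, $\epsilon\in(0,1)$ and $k\ge48/\epsilon^2$. Algorithm 1 defines an $(R,L,M)$-model $\hat p$ with*
$$\sup_{s,a}\|\mu(\hat p(\cdot|s,a))-\mu(s,a)\|\le10\delta+\epsilon$$
*and*
$$\log R\le2k\log(2r+1),\qquad \log L\le\frac C{\epsilon^2}\Big(1+\frac rk\Big)\log\frac{2rlm}\epsilon,\qquad M\le\frac{C(rm)^2}{\epsilon^4}.$$

None of the bounds depends on the sizes of the spaces or the dimension of $\phi$. For fixed $\epsilon$, the choice $k\asymp\sqrt r$ gives $\log(RL)=O(\sqrt r\log(2rlm))$. Varying $k$ up to $r$ traces the curve $\log R\cdot\log L=\tilde O(r)$. This curve is optimal even for exact aggregations and two next states.

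**Theorem 3 (Lower bound for uniform accuracy).** *For every even $r$ there is a kernel with $\mathcal S'=\{\pm1\}$ and $\phi(t)=t$ that satisfies Assumption 1 with $l=r$ and $\delta=0$, and for which every $(R,L)$-model of uniform error at most $1/8$ has*
$$\log R\cdot\log(2L)\ge cr.$$

A suitable choice of $\phi$ turns Theorem 2 into a guarantee for all rewards and policies.

**Corollary 1 (Policy evaluation).** *Let Assumption 1 hold with $\delta=0$, and let $\epsilon\in(0,1)$. There is an $(R,L)$-model within total variation $\epsilon$ of $p$ at every $(s,a)$, with*
$$\log(RL)\le C\Big(\frac{\sqrt{mr}}\epsilon+\frac m{\epsilon^2}\Big)\log\frac{2rl}\epsilon.$$
*In an MDP, it predicts the $H$-step return of every policy, for all rewards in $[0,1]$, within $H^2\epsilon$.*

**Necessity of both aggregations.** Let $\mathcal S=[r]$ and $\mathcal A=\{\pm1\}^r$, and let the next state be $a_s$. This kernel has $r$ latent states and Tucker rank at most $(r,r+1,2)$. An accurate joint model gives a one-way protocol for the index function, so $\log L\ge cr$ whatever $R$ is (Kremer et al., 1999). The square root therefore does not follow from low Tucker rank or from one aggregation alone.

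## 4 Discrete MDP Abstraction under a Behavior Policy

### 4.1 Optimal Partition for Coupled States and Actions

Let $\nu(ds,da)=\xi(ds)\pi(da|s)$ be the state-action law of a behavior policy, and let $\eta$ be its action marginal. Define
$$I=\mathrm{KL}(\nu\,\|\,\xi\times\eta),\qquad \operatorname{err}_\nu(\hat p)^2=\int\|\mu(\hat p(\cdot|s,a))-\mu(s,a)\|^2\,d\nu.$$
A *block model* is an $(R,L)$-model with deterministic encoders. The optimal partition problem of Ni et al. (2023, Section 4.1) minimizes a loss of this form over block models, under a product law. We determine how the number of blocks grows when the policy couples states and actions.

### 4.2 Theoretical Guarantee

**Theorem 4 (Size of the discrete abstraction).** *Let Assumption 1 hold. For every $\nu$ and $\epsilon\in(0,1)$ there is a block model with $\operatorname{err}_\nu\le10\delta+\epsilon$ and*
$$\log(RL)\le\frac C{\epsilon^2}\,\min\{\sqrt r,\,1+I\}\,\log\frac{2rlm}\epsilon.$$

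**Theorem 5 (Lower bound under one policy).** *Let $n\ge1$ be an integer and $\delta\in(0,1)$. There are a kernel with $\mathcal S'=\{\pm1\}$ and $\phi(t)=t$, and a law $\nu$ with $I=n\log2$, such that:*

1. *Assumption 1 holds with $r=l\le80n^2/\delta^2$, and the state model is exact.*
2. *Every $(R,L)$-model with $\operatorname{err}_\nu\le1/2$ has $RL>2^n$.*

Given budgets for $I$ and $r$, take $n$ as large as both allow. For fixed small $\delta>0$ and $\epsilon$, the two theorems then match up to logarithmic factors. A polynomial number of blocks suffices under a product law. The worst-case number grows exponentially with $I$ until it saturates at $\exp\tilde\Theta(\sqrt r)$. In particular, a partition that is accurate after reweighting to a product law can be far too small for the policy that generated the data.

**Remark 1.** Several gaps remain. We do not know whether the factor $r$ in Theorem 1, the logarithmic factors, or the dependence on $\epsilon$ are necessary. Corollary 1 improves on discretization only when $m\ll r$, and the exponent in total variation for larger $m$ is open. Theorem 5 needs $\delta>0$. All results concern the size of a representation, and we do not study its estimation from data.

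# Appendix

## A. Technical Lemmas

**Lemma 1 (Polyhedral extension).** *Let $x(s),y(a)$ be finite-dimensional vectors, and let $F(s)\in\mathbb R_+^R$ and $G(a)\in\mathbb R_+^L$. Define the polyhedral cone*
$$\mathcal X=\big\{x:\ (x,F)\in\operatorname{span}_s\{(x(s),F(s))\}\text{ for some }F\ge0\big\},$$
*and define $\mathcal Y$ from $y,G$ in the same way.*

*(a) If $B$ is bilinear and $B(x(s),y(a))=F(s)^\top QG(a)$ for all $s,a$, with $Q$ entrywise nonnegative, then $B\ge0$ on $\mathcal X\times\mathcal Y$.*

*(b) If $y(a)=(1,a,a^2)$ along a sequence $a\downarrow0$, then $(1,\theta,0)\in\mathcal Y$ for all small $\theta>0$.*

**Lemma 2 (Change of density).** *Suppose $\dim\mathcal E=m$. There is a probability measure $w$ with $p(\cdot|s,a)\le mw$ for all $s,a$. There is also a feature map with $\|\phi\|\le1$ for which $\|\rho\|_1\le\sqrt m\,\|\mu(\rho)\|$ for all $\rho\in\mathcal E$.*

**Lemma 3 (Landmarks).** *Let Assumption 1 hold and $\gamma\in(0,1)$. There are a set $T\subset\mathcal S'$ with $|T|\le C(rm)^2/\gamma^4$ and laws $\tilde q_i(\cdot|a)$ on $T$ such that $\tilde\mu(s,a)=\sum_if_i(s)\mu(\tilde q_i(\cdot|a))$ satisfies*
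$$\|\tilde\mu(s,a)-\mu(s,a)\|\le4\delta+\gamma\quad\text{for all }s,a.$$

## B. Proofs

**Proof of Lemma 1.** By bilinearity, the identity $B(x,y)=F^\top QG$ extends to the two spans. This gives (a).

For (b), let $c_0y_0+c_1y_1+c_2y_2\ge0$ be one of the finitely many inequalities that define $\mathcal Y$. It holds at $(1,a,a^2)$ as $a\downarrow0$. So either $c_0>0$, or $c_0=0$ and $c_1\ge0$. In both cases $c_0+c_1\theta\ge0$ for small $\theta>0$. ∎

**Proof of Lemma 2.** We use Lewis's theorem (1978) for subspaces of $L_1$. It gives a probability measure $w$ and functions $\psi=(\psi_1,\dots,\psi_m)$, orthonormal in $L^2(w)$, such that $\|\psi\|^2=m$ almost everywhere and $\mathcal E=\{\langle\theta,\psi\rangle w:\theta\in\mathbb R^m\}$. Set $\psi=0$ on the exceptional null set.

For $\rho=\langle\theta,\psi\rangle w$ we have
$$\|\theta\|^2=\int\langle\theta,\psi\rangle^2dw\le\sqrt m\,\|\theta\|\,\|\rho\|_1 .$$
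So the density of $\rho$ is at most $\sqrt m\|\theta\|\le m\|\rho\|_1$. With $\phi=\psi/\sqrt m$ we get $\mu(\rho)=\theta/\sqrt m$, and $\|\rho\|_1\le\|\theta\|$ by Cauchy–Schwarz. ∎

**Proof of Lemma 3.**

*Step 1: Truncation.* Take $w$ from Lemma 2 and put $\Lambda=4rm/\gamma$. Fix $a$ and write $q_i=q_i(\cdot|a)$. Let $E_i$ be the positive set of $q_i-\Lambda w$, and let $E=\bigcup_iE_i$. Then $w(E_i)\le1/\Lambda$.

Define
$$d_i=q_i(E_i)-\Lambda w(E_i),\qquad \bar q_i=\min(q_i,\Lambda w)+d_iw.$$
Each $\bar q_i$ is a probability measure with $\bar q_i\le2\Lambda w$ and $\|\bar q_i-q_i\|_{TV}\le d_i\le q_i(E)$. Also
$$\sum_if_i(s)d_i\le p^S(E|s,a)\le\delta+m\,w(E)\le\delta+\gamma/4.$$
Hence $\sum_if_i(s)\bar q_i$ is within total variation $2\delta+\gamma/4$ of $p(\cdot|s,a)$, and so within kernel distance $4\delta+\gamma/2$.

*Step 2: Sampling.* Draw $M$ independent points from $w$, with empirical law $w_M$. Symmetrization and the contraction inequality give
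$$\mathbb E\sup_{\|v\|\le1,\,|\theta|\le1}\int(\langle v,\phi\rangle-\theta)_+\,d(w-w_M)\le\frac4{\sqrt M}.$$
Fix a sample $T$ for which the supremum obeys this bound.

For $\|v\|\le1$ put $\theta_v=\max_{t\in T}\langle v,\phi(t)\rangle$, so that $(\langle v,\phi\rangle-\theta_v)_+$ vanishes on $T$. Every probability measure $q\le2\Lambda w$ satisfies
$$\langle v,\mu(q)\rangle-\theta_v\le2\Lambda\int(\langle v,\phi\rangle-\theta_v)_+\,dw\le\frac{8\Lambda}{\sqrt M}.$$
The supremum of the left side over $v$ is the distance from $\mu(q)$ to $\operatorname{conv}\phi(T)$. It is at most $\gamma/2$ when $M=\lceil(16\Lambda/\gamma)^2\rceil$. Let $\tilde q_i(\cdot|a)$ be a law on $T$ whose embedding is nearest to $\mu(\bar q_i)$. ∎

**Proof of the claims in Example 1.** Suppose there is a finite joint model. Put $x(s)=(1,s,s^2)$ and $y(a)=(1,a,a^2)$. For $\tau<1$ we have $2p([0,\tau]|s,a)=B_\tau(x(s),y(a))$, where
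$$B_\tau(x,y)=\tau(x_2y_0+x_0y_2)+\tfrac13\tau^3x_0y_0-\tau^2x_1y_1.$$
By Lemma 1 there is $\theta>0$ such that every $B_\tau$ is nonnegative at $x=y=(1,\theta,0)$. This says $\tau^3/3\ge\tau^2\theta^2$, which fails for small $\tau$.

The argument uses only $s,a,\tau\in\{1/2,1/3,\dots\}$. Suppose every finite restriction had an $(N,N)$-model. The numbers $F_i(s)$, $G_j(a)$ and $q_{ij}([0,\tau])$ lie in $[0,1]$. A diagonal subsequence would give a nonnegative factorization for all these $s,a,\tau$, and hence the same contradiction. ∎

**Proof of Theorem 1.** Write $K=K_f$.

*Step 1: Lower bound.* Choose linear functionals $\ell_1,\ell_2,\dots$ on $\mathbb R^r$ with $|\ell_k(e_i)|\le1$ and
$$\operatorname{cone}(K)=\{x:\ell_k(x)\ge0\text{ for all }k\}.$$
Let $\mathcal A=[0,1]$ and $\tau_n=2^{-n}$. For $k,n\ge1$, give the next state $(k,n)$ the probability
$$2^{-k-n-2}\big(\tau_n^2+y_2+2\tau_ny_1\ell_k(x)\big),\qquad x=f(s),\quad(y_1,y_2)=(a,a^2). \tag{2}$$
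Put the remaining mass on one extra state.

Expression (2) is affine in $x$. At $x=e_i$ the bracket lies between $(\tau_n-a)^2$ and $4$. So the kernel is a state model with encoder $f$.

Expression (2) is also affine in $(y_1,y_2)$, and
$$(a,a^2)=(1-a)^2(0,0)+2a(1-a)(\tfrac12,0)+a^2(1,1).$$
At these three points the bracket lies in $[0,4]$ for every $x\in K$. So the kernel is an action model with three labels.

Suppose it is an $(R,L)$-model. Apply Lemma 1 with $x(s)=f(s)$, $y(a)=(1,a,a^2)$ and the forms
$$B_{kn}(x,y)=(\mathbf 1^\top x)(\tau_n^2y_0+y_2)+2\tau_ny_1\ell_k(x).$$
At $y=(1,\theta,0)$ we obtain $\tau_n\mathbf 1^\top x+2\theta\ell_k(x)\ge0$ for all $x\in\mathcal X$. Letting $n\to\infty$ gives $\mathcal X\subseteq\operatorname{cone}(K)$. The reverse inclusion holds because $\mathcal X$ is a closed convex cone containing $f(\mathcal S)$.

So $K=\mathcal X\cap\{\mathbf 1^\top x=1\}$ is the projection of a linear system with $R$ inequalities. Hence $R\ge\operatorname{xc}(K)$.

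*Step 2: Vertices.* From now on $K$ is a polytope and $p=p^S=p^A$. For a label that is never used, set its decoder to the measure $w$ of Lemma 2. For any other state label, choose $s$ with $f_i(s)>0$ and note that $f_i(s)q_i(\cdot|a)\le mw$ for all $a$. Action labels are treated likewise. So for some $\Lambda$, all decoders lie in the set $\mathcal D$ of probability measures bounded by $\Lambda w$. This set is convex and weakly compact in $L^2(w)$.

Let $\Gamma\subset\Delta_r\times\mathcal D^l$ be the closed convex hull of the points $(f(s),q'_1(\cdot|s),\dots,q'_l(\cdot|s))$. It is compact, so it projects onto $K$. Every $(x,\rho_1,\dots,\rho_l)\in\Gamma$ satisfies
$$\sum_ix_iq_i(\cdot|a)=\sum_jg_j(a)\rho_j\quad\text{for all }a.$$
Choose a point of $\Gamma$ above each vertex of $K$, and write $f(s)$ as a convex combination of vertices. This gives a $(v,l)$-model with action encoder $g$.

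*Step 3: Linearizing the actions.* Each action defines a linear map $y_a:\operatorname{span}K\to\mathcal E$ by $y_a(x)=\sum_ix_iq_i(\cdot|a)$. Let $\mathcal P$ be the set of linear maps $y:\operatorname{span}K\to\mathcal E$ for which some $\lambda\in\Delta_l$ satisfies
$$y(f(s))=\sum_j\lambda_jq'_j(\cdot|s)\quad\text{for all }s.$$
These equations are linear in $(y,\lambda)$, and $\lambda$ determines $y$. Hence $\mathcal P$ is a polytope. It contains every $y_a$, and its vertices $z_1,\dots,z_J$ map $K$ to probability measures.

*Step 4: Factoring the vertices.* Let $\ell_\beta$ now denote the facet functionals of $\operatorname{cone}(K)$ in its span, and put $e=\operatorname{xc}(K)$. Factor the slack matrix and extend from the vertices by convex combinations. This gives
$$\ell_\beta(x)=\sum_{\kappa=1}^eh_\kappa(x)c_{\kappa\beta}\quad(x\in K),$$
with $h,c\ge0$ and no zero row in $c$.

Since $\mathbf 1^\top x$ is strictly positive on $K$, it equals $\sum_\beta\omega_\beta\ell_\beta(x)$ with all $\omega_\beta>0$. Rescale so that $\sum_\beta\omega_\beta c_{\kappa\beta}=1$ for each $\kappa$. Then $h(x)\in\Delta_e$.

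For $w$-almost every $t$, the density of $z_j(x)$ at $t$ is a linear functional of $x$ that is nonnegative on $K$. It is therefore a nonnegative combination of the $\ell_\beta$. Choose the coefficients of least norm. They are measurable in $t$, and evaluation at a relative interior point of $K$ shows that they are integrable. It follows that
$$z_j(x)=\sum_\kappa h_\kappa(x)\rho_{\kappa j}\quad(x\in K)$$
for finite nonnegative measures $\rho_{\kappa j}$. Their masses $|\rho_{\kappa j}|$ need not equal one, but $\sum_\kappa h_\kappa(x)|\rho_{\kappa j}|=1$.

*Step 5: Normalization.* Choose $\theta\in(0,1)$ with $\theta|\rho_{\kappa j}|\le1$ for all $\kappa,j$. Since $\mathcal P$ is a polytope, $(1-\theta)y+\theta\mathcal P$ is a neighborhood of $y$ in $\mathcal P$ for every $y\in\mathcal P$. Cover the closure of $\{y_a\}$ by finitely many such sets, with centers $y^b$ in that closure. Then
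$$y_a=\sum_{b,j}G_{bj}(a)\big[(1-\theta)y^b+\theta z_j\big]$$
for a probability vector $G(a)$. By compactness of $\mathcal D$, each center has the form $y^b(x)=\sum_ix_iq_i^b$ with $q_i^b\in\mathcal D$.

Given $x=f(s)$, draw the latent state $(i,\kappa)$ with probability $x_ih_\kappa(x)$. Draw the latent action $(b,j)$ from $G(a)$. Decode by the probability measure
$$(1-\theta|\rho_{\kappa j}|)\,q_i^b+\theta\rho_{\kappa j}.$$
Averaging over $(i,\kappa)$ gives $(1-\theta)y^b(x)+\theta z_j(x)$. Averaging over $(b,j)$ then gives $y_a(x)=p(\cdot|s,a)$. This model has $re$ latent states. ∎

**Proof of Theorem 2.**

*Step 1: Size.* The vector $(\lfloor kf_i(s)\rfloor)_i$ has sum at most $k$, so there are at most $\binom{r+k}k\le(r+1)^k$ groups. Thus $R\le(2r+1)^{2k}$, $L\le l^n(r|T|)^b$ and $M=|T|$. These imply the stated bounds.

*Step 2: Bias.* Fix $(s,a)$, and write $\mu^S,\mu^A$ for the embeddings of $p^S,p^A$. We have $\mathbb E\hat u=u$, and the two records are independent. Hence
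$$\mathbb EZ=\mu^A(\bar s,a)+\tilde\mu(s,a)-\tilde\mu(\bar s,a).$$
By Assumption 1 and Lemma 3, $\|\mathbb EZ-\tilde\mu(s,a)\|\le6\delta+\epsilon/4$.

*Step 3: Variance.* The two terms of $Z$ are independent, and the first has variance at most $1/n$. By (1),
$$\mathbb E\|\hat u\|_2^2\le\|u\|_2^2+4/k\le6/k.$$
Given $\hat u$, the second term has variance at most $(r/b)\|\hat u\|_2^2$ and mean $\sum_i\hat u_i\mu(\tilde q_i(\cdot|a))$. That mean is an average of $k$ independent vectors of norm at most $2$. Therefore
$$\mathbb E\|Z-\mathbb EZ\|^2\le\frac1n+\frac{6r}{bk}+\frac4k\le\frac{\epsilon^2}4.$$

*Step 4: Projection.* The point $\tilde\mu(s,a)$ lies in $\operatorname{conv}\phi(T)$, so $\Pi$ does not increase the distance to it. It is also within $4\delta+\epsilon/4$ of $\mu(s,a)$. For both $Z'=Z$ and $Z'=\Pi Z$ we conclude that
$$\big(\mathbb E\|Z'-\mu(s,a)\|^2\big)^{1/2}\le10\delta+\epsilon. \tag{3}$$
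Since $\mu(\hat p(\cdot|s,a))=\mathbb E\,\Pi Z$, Jensen's inequality finishes the proof. ∎

**Proof of Corollary 1.** Use the feature map of Lemma 2, accuracy $\epsilon'=\epsilon/\sqrt m$, and $k=\lceil48/\epsilon'^2+\sqrt r/\epsilon'\rceil$. In the last line of Algorithm 1, project instead onto the closed convex hull of $\{\mu(s,a)\}$. Each point of this set is the embedding of a probability measure in $\mathcal E$, which we use as the decoder.

This projection does not increase the distance to $\mu(s,a)$, so (3) bounds the kernel error by $\epsilon'$. Since $\hat p(\cdot|s,a)-p(\cdot|s,a)\in\mathcal E$, Lemma 2 bounds the total variation by $\epsilon$. The size bound follows from Theorem 2 and $m\le rl$.

Under any policy, the two $H$-step trajectories can be coupled to agree with probability at least $1-H\epsilon$. Returns lie in $[0,H]$, which gives the last claim. ∎

**Proof of Theorem 3.** Let $d=r/2$ and $\mathcal S=\mathcal A=\{\pm1\}^d$. The next state is $s_ca_c$ for a uniform coordinate $c$, so $\mu(s,a)=\langle s,a\rangle/d$. The labels $(c,s_c)$ and $(c,a_c)$ give exact state and action models.

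Consider a joint model of error at most $1/8$, and put $Q_{ij}=\mu(q_{ij})\in[-1,1]$. Let $k=\lfloor128\log(2L)\rfloor+1$, so that $2Le^{-k/128}<1$. Sample $k$ labels from $F(s)$. By Hoeffding's inequality and a union bound, every $s$ has a list $(i_1,\dots,i_k)$ with
$$\Big|\frac1k\sum_hQ_{i_hj}-\sum_iF_i(s)Q_{ij}\Big|\le\frac18\quad\text{for all }j\le L.$$
The list determines $\langle s,a\rangle/d$ within $1/4$ for every $a$.

If $s'$ has the same list as $s$, taking $a=s$ gives $\langle s',s\rangle\ge d/2$. At most a fraction $e^{-d/8}$ of all $s'$ satisfy this. Hence $R^k\ge e^{d/8}$, which is the claim. ∎

**Proof of Theorem 4.**

*Step 1: The bound $\sqrt r$.* Run Algorithm 1 with $k=\lceil48\sqrt r/\epsilon^2\rceil$. Generate the two records from random seeds independent of $(s,a)$. Square (3), integrate over $\nu$, and fix seeds for which the error is at most its mean. Both encoders are now deterministic.

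*Step 2: The bound $1+I$.* Assume $I<\infty$ and put $k=\lceil128(1+I)/\epsilon^2\rceil$. Let $W$ be a list of $k$ independent labels from $f(s)$, and let $W'$ be such a list from $g(a)$. Draw $s^*$ afresh from the posterior of $s$ given $W$ under the prior $\xi$. Draw $a^*$ afresh from the posterior of $a$ given $W'$ under $\eta$.

Let $P$ be the law of all these variables when $(s,a)\sim\nu$, and let $P_0$ be their law when $(s,a)\sim\xi\times\eta$. The conditional laws given $(s,a)$ agree, so $\mathrm{KL}(P\|P_0)=I$. Define
$$D(s,W,a)=\Big\|\frac1k\sum_h\mu(q_{W_h}(\cdot|a))-\mu^S(s,a)\Big\|,$$
and define $D'(a,W',s)$ from the action model in the same way. Passing through $\mu(s^*,a)$ gives
$$\|\mu(s,a)-\mu(s^*,a^*)\|\le8\delta+D(s,W,a)+D(s^*,W,a)+D'(a,W',s^*)+D'(a^*,W',s^*).$$

Under $P_0$, the triples $(s,W,s^*)$ and $(a,W',a^*)$ are independent. Also $(s^*,W)$ has the law of $(s,W)$, and $(a^*,W')$ has the law of $(a,W')$. Let $Y$ be any of the last four terms. Given its state and action arguments, $Y$ is the norm of a centered average of $k$ independent vectors from the unit ball.

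McDiarmid's inequality gives $P_0(Y>k^{-1/2}+t)\le e^{-kt^2/2}$, and hence $\mathbb E_{P_0}e^{kY^2/8}\le2e^{1/4}<e$. By the Donsker–Varadhan inequality, $\mathbb E_PY^2\le8(1+I)/k$. Therefore
$$\big(\mathbb E_P\|\mu(s,a)-\mu(s^*,a^*)\|^2\big)^{1/2}\le8\delta+\epsilon.$$

Fix the seeds of all four draws as in Step 1. Then $W$ is a function of $s$, and $s^*$ is a function of $W$; the same holds for actions. The level sets of $W$ and $W'$, with decoder $p(\cdot|s^*,a^*)$, form a block model with $RL\le(rl)^k$. ∎

**Proof of Theorem 5.**

*Step 1: Construction.* Let $U=\{0,1\}^n$, $N=8n$ and $d=\lceil4n/\delta^2\rceil$. Choose vectors $x^u\in\{\pm1\}^d$, for $u\in U$, such that $|\langle x^u,x^v\rangle|\le\delta d$ whenever $u\ne v$. Random vectors fail with probability at most $2^{2n}e^{-d\delta^2/2}<1$, so such a choice exists.

Let $\mathcal S=\mathcal A=U\times[N]$. For a table $z:U\times[N]^2\to\{\pm1\}$, to be chosen below, define the kernel by its mean
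$$\mu\big((u,i),(v,j)\big)=\frac{\langle x^u,x^v\rangle}d\,z(v,i,j).$$

The state label is $(i,c,x^u_c)$ with $c$ uniform on $[d]$. Its decoder outputs $x^u_cx^v_c\,z(v,i,j)$, so the state model is exact. The action label is $(j,c,x^v_c)$, and its decoder outputs $x^u_cx^v_c\,z(u,i,j)$. The two means agree when $u=v$ and differ by at most $2\delta$ otherwise. So Assumption 1 holds with $r=l=2dN\le80n^2/\delta^2$.

Let $\xi$ be uniform. At state $(u,i)$, let the policy choose $(u,j)$ with $j$ uniform. Then $I=n\log2$, and $\mu=z(u,i,j)$ on the support of $\nu$.

*Step 2: Counting.* A model with mean $\hat\mu$ and $\operatorname{err}_\nu\le1/2$ satisfies $\mathbb E_\nu[\hat\mu z]\ge1/2$. This correlation is affine separately in each $F(s)$, each $G(a)$ and each $\mu(q_{ij})$. So some model of the same size, with deterministic encoders and decoders in $\{\pm1\}$, also has correlation at least $1/2$.

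To cover all models with $RL\le2^n$, it suffices to take $R\le2^n$ and $L=\lfloor2^n/R\rfloor$. The number of deterministic models of these sizes is at most
$$2^n\cdot(2^n)^{N2^n}\cdot2^{2^n}\le2^{10n^22^n}.$$
Choose the $N^22^n$ entries of $z$ independently and uniformly. By Hoeffding's inequality, a fixed deterministic model reaches correlation $1/2$ with probability at most
$$\exp(-N^22^n/8)=\exp(-8n^22^n).$$
Since $10\log2<8$, there is a table $z$ for which none of these models does. ∎
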